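# Potential function minimizers and the approximability of best equilibria in combinatorial congestion games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleer and Schäfer select a pure Nash equilibrium of a polytopal congestion game satisfying IDP and box-TDI by minimizing Rosenthal's potential, and they compare its cost with the social optimum. We compare it with the *best equilibrium* and ask whether any efficient selection rule can do better. For every class $\mathcal D$ of cost functions containing the constants, we define a number $\sigma(\mathcal D)$ and prove the following. (i) In these games, a potential minimizer costs at most $\sigma(\mathcal D)$ times as much as any pure Nash or coarse correlated equilibrium. (ii) Suppose that $\mathcal D$ is closed under scaling, consists of weakly convex, efficiently computable functions, and contains an unbounded function $c$ with $c(2)>c(1)$. Then finding a pure Nash equilibrium within any smaller constant factor of the best one is PLS-hard, already in symmetric network congestion games. (iii) For affine costs the threshold is $4/3$, and beating it is NP-hard even if $\varepsilon$-approximate equilibria are accepted, for a small constant $\varepsilon$ depending on the factor. For quadratic costs the threshold is $1843/1135$. For polynomials of every degree at least two it is strictly below the worst-case price of stability.

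**Mathematics Subject Classification** 91A10 · 90C27 · 68Q17

## 1 Introduction

### 1.1 Motivation and background

The pure Nash equilibria of a congestion game are the local minima of Rosenthal's potential [18], and finding one is PLS-complete in general [1,11]. For some strategy sets, however, even a global minimum can be found efficiently. Fabrikant et al. [11] showed this for symmetric network games, and Del Pia et al. [10] for symmetric totally unimodular games.

Kleer and Schäfer [15] trace these results to two properties of the aggregation polytope of the game: the *integer decomposition property (IDP)* and *box-total dual integrality (box-TDI)*. Under these assumptions they compute the loads of a potential minimizer in polynomial time. Extending a theorem of Fotakis [14], they also prove that its social cost is at most $\rho(\mathcal D)$ times the optimum. Here $\rho(\mathcal D)$ is the non-atomic price of anarchy bound [9] for the cost class $\mathcal D$. They present the combination as an equilibrium selection procedure.

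The bound $\rho(\mathcal D)$ is tight because of games in which *every* equilibrium is expensive. On such a game all selection rules perform equally well, so these examples do not tell us whether the potential is a good way to choose among equilibria. For that purpose the natural benchmark is the best equilibrium.

### 1.2 Our contributions

We study the following question.

> How close to the best equilibrium is a minimizer of Rosenthal's potential, and can any polynomial time algorithm find an equilibrium that is closer?

The answer is given by a parameter $\sigma(\mathcal D)\le\rho(\mathcal D)$, which we call the *selection ratio*. Our hardness results concern *admissible* classes (Definition 2.1). These are the classes described in the abstract, and they include the polynomials of degree at most $d$ with non-negative rational coefficients, for every $d\ge1$.

1. In a polytopal congestion game satisfying IDP and box-TDI, with costs from a class $\mathcal D$ containing the constants, a potential minimizer is within a factor $\sigma(\mathcal D)$ of every pure Nash or coarse correlated equilibrium (Sect. 3).
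2. For every admissible $\mathcal D$ and every $r<\sigma(\mathcal D)$, it is PLS-hard to find a pure Nash equilibrium within a factor $r$ of the best one. This holds for symmetric games on acyclic networks (Sect. 5).
3. For admissible $\mathcal D$ and $r$ below a second parameter $\tau(\mathcal D)\le\sigma(\mathcal D)$, the same task is NP-hard. This remains true if we only ask for the cost of the best equilibrium, or if we accept $\varepsilon$-approximate equilibria for a small constant $\varepsilon$ (Sect. 6).
4. For affine costs, $\tau=\sigma=4/3$. For quadratic costs, $\sigma=1843/1135$. For degree $d\ge2$ we have $\sigma<\rho$, and $\tau/\rho\to1$ as $d\to\infty$ (Sect. 7).

### 1.3 Significance and implications of our results

Contributions 1 and 2 determine the approximability of the best equilibrium of a symmetric network game for every admissible class. Unless all of PLS can be solved in polynomial time, no efficient rule has a better worst-case factor than potential minimization.

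In these games both a social optimum and an equilibrium can be found by a minimum cost flow computation. The hardness therefore comes only from asking for low cost and stability together. For affine costs, we also obtain that it is NP-hard to tell a game with price of stability close to $1$ from one with price of stability close to the worst possible value $4/3$.

The selection ratio can differ substantially from $\rho$. For affine functions $aj+b$ with $b\ge ua$, we have $\rho=4/3$ but $\sigma=1+O(u^{-1/2})$.

### 1.4 Further comparison with related work

The closest earlier work is by Sperber [21]. She shows that finding an exactly best equilibrium of a symmetric network game is NP-hard, even on series-parallel graphs with three players. We are not aware of an earlier constant-factor inapproximability result for this problem with polynomial costs, or of a guarantee better than the factor $\rho(\mathcal D)$ that follows from [14,15].

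For general congestion games, tight thresholds are known for minimizing the social cost [16] and the potential [4]. Both problems are easy in symmetric networks with weakly convex costs. Christodoulou et al. [7] prove NP-hardness of deciding whether a general congestion game has an equilibrium with prescribed properties. Our theorem resembles Roughgarden's result [19] that the trivial algorithm is optimal for non-atomic network design. Cheng and Jiang [5] compare the costs of exact and approximate equilibria of non-atomic games, which is a relative of Contribution 1.

Several ingredients come from earlier work. The upper bound rests on an inequality of Fotakis [14], in the generality proved in [15]. Combining a potential inequality with a Nash inequality is standard for the price of stability [6]; here the two inequalities belong to different equilibria. Sect. 4 is a variant of the grid embedding of Ackermann et al. [1] (see also [2]). Symmetric networks in which players keep their paths because all other arcs would cost them more appear in Correa et al. [8]. Lines with directions on the moment curve are used to exclude short cycles in the constructions of Wenger [22].

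## 2 Preliminaries

### 2.1 Congestion games and Rosenthal's potential

A congestion game $\Gamma$ has players $[n]=\{1,\dots,n\}$, a resource set $E$, strategy sets $\mathcal S_i\subseteq 2^E$, and non-negative, non-decreasing cost functions $c_e$. For a profile $f=(f^1,\dots,f^n)$, let $f_e$ be the number of players using $e$. Player $i$ pays $C_i(f)=\sum_{e\in f^i}c_e(f_e)$. The social cost and Rosenthal's potential are
$$C(f)=\sum_e f_ec_e(f_e),\qquad \Phi(f)=\sum_e\sum_{j=1}^{f_e}c_e(j).$$

A profile $g$ is an *$\varepsilon$-equilibrium* if $C_i(g)\le(1+\varepsilon)C_i(h,g^{-i})$ for all $i$ and $h\in\mathcal S_i$. For $\varepsilon=0$ we call it an *equilibrium*. Every minimizer of $\Phi$ is an equilibrium [18]. We write $\operatorname{best}(\Gamma)$ for the least social cost of an equilibrium. The *price of stability* is $\operatorname{best}(\Gamma)/\min_fC(f)$. A random profile $g$ is a *coarse correlated equilibrium* if $\mathbb E\,C_i(g)\le\mathbb E\,C_i(h,g^{-i})$ for all $i$ and $h\in\mathcal S_i$.

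In a *symmetric network game*, every player chooses an $s$–$t$ path in a directed multigraph. The input lists the values $c_e(1),\dots,c_e(n)$ for each arc.

In a *polytopal* game, the strategies of player $i$ are the vertices of a 0/1-polytope $\{x:Ax\le b_i\}$, with $A$ and $b_i$ integral. The game satisfies *IDP* if every integer point of the aggregation polytope $\{y:Ay\le\sum_ib_i\}$ is the load vector of a profile. It satisfies *box-TDI* if this polytope has a box-totally dual integral description. Examples include symmetric network games, symmetric totally unimodular games and matroid games [15, Sect. 5]. We use only one consequence of these properties.

**Proposition 2.1** ([15, Theorem 4.2 and Lemma 4.1]) *Let $f$ minimize $\Phi$ in a polytopal congestion game satisfying IDP and box-TDI. Then for every profile $g$,*
$$\Delta(f,g):=\sum_{e:f_e>g_e}(f_e-g_e)c_e(f_e)-\sum_{e:f_e<g_e}(g_e-f_e)c_e(f_e+1)\le0 .$$

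### 2.2 Cost classes and the selection ratio

**Definition 2.1** A class $\mathcal D$ of cost functions is *admissible* if the following hold.

- (A1) It contains the constant $1$ and is closed under multiplication by non-negative rationals.
- (A2) Every $c\in\mathcal D$ is *weakly convex*, that is, $j\mapsto jc(j)$ is convex on the non-negative integers.
- (A3) It contains an unbounded function $c_0$ with $c_0(2)>c_0(1)$.
- (A4) For every $c\in\mathcal D$, the value $c(j)$ at a positive integer $j$ is rational and computable in time polynomial in $j$.

We always scale $c_0$ so that $c_0(2)-c_0(1)=1$.

A *type* is a triple $p=(c,x,y)$ with $c\in\mathcal D$ and integers $x\ge y\ge1$. Define
$$F(p)=c(x),\qquad G(p)=\frac{yc(y)+(x-y)c(x)}{x},\qquad H(p)=c(y+1).$$
Think of $x$ players choosing between an arc with cost function $c$ and an arc of constant cost $c(x)$. Then $F$ is the average cost when all of them use the first arc, and $G$ is the average cost when only $y$ do. An outsider who joins these $y$ players pays $H$.

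**Definition 2.2** The *selection ratio* of $\mathcal D$ is
$$\sigma(\mathcal D)=\sup\Big\{\frac{\sum_kw_kF(p_k)}{\sum_kw_kG(p_k)}\ :\ 0<\sum_kw_kG(p_k)\le\sum_kw_kH(p_k)\Big\},$$
where the supremum is over finite lists of types $p_k$ with real weights $w_k\ge0$. Further, $\tau(\mathcal D)$ is the supremum of $F(p)/G(p)$ over the types $p=(c,x,x-1)$ with $c(x)>0$.

Recall from [9] that $\rho(\mathcal D)=(1-\beta)^{-1}$, where $\beta$ is the supremum of $y(c(x)-c(y))/(xc(x))$ over $c\in\mathcal D$ and real $x\ge y>0$. Every type has $G\ge(1-\beta)F$, and a type with $y=x-1$ has $G\le F=H$. Hence
$$\tau(\mathcal D)\le\sigma(\mathcal D)\le\rho(\mathcal D).\tag{2.1}$$

### 2.3 Two hard problems

In *Local Max-Cut* we are given non-negative integer weights on the pairs of $[q]$. We seek a cut whose weight cannot be increased by moving one vertex. This problem is PLS-complete [20].

A *grouped graph* is a graph whose vertex set is partitioned into non-empty groups $A_1,\dots,A_J$, with no edge inside a group.

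**Proposition 2.2** ([3,12,13,17]) *For every $\delta>0$ there is a constant $D$ such that the following two cases are NP-hard to distinguish for grouped graphs with degrees and group sizes at most $D$: some independent set meets all $J$ groups, or every independent set meets at most $\delta J$ groups.*

This is the gap hardness of Label Cover with bounded degree and alphabet, written as in [13]. Each constraint gives a group consisting of its satisfying label pairs. Vertices of different groups are adjacent if they disagree on a variable.

## 3 Upper bound for potential minimizers

**Theorem 3.1** *Let $\mathcal D$ contain the constant $1$ and have $\sigma(\mathcal D)<\infty$. Let $\Gamma$ be a polytopal congestion game satisfying IDP and box-TDI with cost functions in $\mathcal D$. If $f$ minimizes $\Phi$ and $g$ is a coarse correlated equilibrium, then $C(f)\le\sigma(\mathcal D)\,\mathbb E\,C(g)$. In particular, $C(f)\le\sigma(\mathcal D)\operatorname{best}(\Gamma)$.*

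**Proof** Fix a realization of $g$ and a resource $e$, and write $c=c_e$, $x=f_e$, $y=g_e$. We associate a weighted type with $e$:

- if $x\ge y\ge1$, the type $(c,x,y)$ with weight $x$;
- if $x<y$, the type $(c,y,y)$ with weight $x$;
- if $y=0$, the type $(1,1,1)$ with weight $xc(x)$.

Let $F_e,G_e,H_e$ be the three values of this type multiplied by its weight. Let $\Delta_e$ be the contribution of $e$ to $\Delta(f,g)$. We claim that
$$F_e\ge xc(x),\qquad G_e\le yc(y)+\Delta_e,\qquad H_e\ge xc(y+1).$$
In the first case these are equalities. In the second, $F_e=G_e=xc(y)$ and $H_e=xc(y+1)$, and the claim follows from $c(y)\ge c(x+1)$. In the third, $F_e=G_e=H_e=\Delta_e=xc(x)\ge xc(1)$.

Now apply Proposition 2.1, and then the equilibrium condition for the deviations $f^i$:
$$\mathbb E\sum_eG_e\le\mathbb E\,C(g)\le\mathbb E\sum_iC_i(f^i,g^{-i})\le\mathbb E\sum_ef_ec_e(g_e+1)\le\mathbb E\sum_eH_e .$$
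Collect the types of all resources and realizations, multiplying each weight by the probability of the realization. If $\mathbb E\sum_eG_e>0$, this list is feasible in Definition 2.2, and so
$$C(f)\le\mathbb E\sum_eF_e\le\sigma(\mathcal D)\,\mathbb E\sum_eG_e\le\sigma(\mathcal D)\,\mathbb E\,C(g).$$
If $\mathbb E\sum_eG_e=0$, then $C(f)=0$, because a type with $G=0$ has $F=0$. ∎

## 4 Lane networks

Throughout Sects. 4–6, $\mathcal D$ is admissible. A *toll arc of weight $\omega$* is an arc with cost function $\omega c_0$. The *base cost* of a path is its cost when all its arcs have load one. A user of a toll arc pays $\omega$ above the base cost at load two, and at least that much at higher loads.

**Lemma 4.1** *Consider a grouped graph with groups $A_1,\dots,A_J$, a positive integer $P$, and edge weights $\omega(\lambda\mu)\in\{0,\dots,P\}$. In polynomial time one can construct a number $L$ and an acyclic network of constant arcs and toll arcs, with sources $a_1,\dots,a_J$ and sinks $b_1,\dots,b_J$, with the following properties.*

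*(a) Each $\lambda\in A_i$ has an $a_i$–$b_i$ path of base cost $L$, called its lane. The toll arcs on this lane are a gate of weight $P$, which lies exactly on the lanes of $A_i$, and for each edge $\lambda\mu$ a crossing of weight $\omega(\lambda\mu)$, which lies exactly on the lanes of $\lambda$ and $\mu$.*

*(b) Every other $a_i$–$b_i$ path has base cost at least $L+P$. Every source–sink path has base cost at least $1$.*

*(c) If the degrees and group sizes are at most $D$, then $L$ is bounded by a function of $D$, $P$ and $c_0(1)$.*

**Proof** Let $D$ bound the degrees and group sizes, and put $S=D^2+1$ and $Z=3D^2+1$. Greedily choose slopes $k_i\in[S]$ so that groups joined by an edge have different slopes. Give each $\lambda\in A_i$ a line $\xi\mapsto k_i\xi+h_\lambda$ in the plane, with $h_\lambda\in\{0,\dots,Z-1\}$, subject to two conditions:

- vertices with a common neighbor have different intercepts;
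- the three lines of a path $\mu,\lambda,\nu$ in the graph have no common point.

The intercepts can also be chosen greedily. A vertex occurs in at most $3D^2$ conditions, and each excludes at most one value once its other vertices are placed.

The lines of the neighbors of $\lambda$ now meet the line of $\lambda$ in distinct points. Their abscissas lie in $(-Z,Z)$ and are fractions with denominator less than $S$.

For each $\lambda\in A_i$, take a private copy of its line over $[-Z,Z]$, directed from left to right, and cut it at these points. Every piece has horizontal length at least $S^{-2}$. A piece of horizontal length $l$ becomes an arc of constant cost $Mk_i^2l$, with $M$ defined below. For each edge $\lambda\mu$, insert at the intersection point a crossing that both copies traverse. Let $t_\lambda$ be the total base cost of the crossings on $\lambda$, and set $M=S^2(P+\max_\lambda t_\lambda)$.

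The gate of $A_i$ leads from $a_i$ to a new node $a_i'$. For $\lambda\in A_i$, join $a_i'$ to the left end of its copy, and the right end to $b_i$, by arcs of constant costs
$$L_0+2Mk_ih_\lambda-2MZk_i^2-t_\lambda\qquad\text{and}\qquad L_0-2Mk_ih_\lambda,$$
respectively. Here $L_0$ is the least number for which all these costs are at least $1$. The network is acyclic because the abscissa increases along every piece. Put $L=Pc_0(1)+2L_0$. This gives (c) and the last part of (b).

Consider an $a_i$–$b_i$ path that starts on $\lambda\in A_i$ and ends on $\mu\in A_i$. Let its pieces have slopes $\kappa_j$ and horizontal lengths $l_j$. Then $\sum l_j=2Z$ and $\sum\kappa_jl_j=2Zk_i+h_\mu-h_\lambda$, so
$$\sum_j\kappa_j^2l_j=\sum_j(\kappa_j-k_i)^2l_j+2Zk_i^2+2k_i(h_\mu-h_\lambda).$$
If $t\ge0$ is the base cost of its crossings, the base cost of the path is therefore
$$L+M\sum_j(\kappa_j-k_i)^2l_j+t-t_\lambda .$$
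For the path that stays on $\lambda$, which is the lane, this equals $L$. Any other path changes lines at a crossing and thus has a piece with $\kappa_j\ne k_i$. Its base cost is at least $L+MS^{-2}-t_\lambda\ge L+P$. ∎

## 5 PLS-hardness below the selection ratio

This section proves our main result.

**Theorem 5.1** *Let $\mathcal D$ be admissible and $1\le r<\sigma(\mathcal D)$. Given an instance of Local Max-Cut, one can construct in polynomial time a symmetric game $\Gamma$ on an acyclic network, with cost functions in $\mathcal D$, such that a locally optimal cut can be computed in polynomial time from any equilibrium of social cost at most $r\cdot\operatorname{best}(\Gamma)$.*

Together with Theorem 3.1 and the algorithm of [11], this gives the threshold.

**Corollary 5.1** *For symmetric network games with cost functions in an admissible class $\mathcal D$, minimizing Rosenthal's potential finds in polynomial time an equilibrium within a factor $\sigma(\mathcal D)$ of the best one. No polynomial time algorithm achieves a smaller constant factor unless every problem in PLS is solvable in polynomial time.*

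The difficulty is that hard local search instances need players with different destinations, while in a symmetric network two players who meet can exchange the remainders of their paths. We build a layered network in which a player crosses each layer either on a congestible *link* or through a gadget of almost constant cost. Low social cost requires many players to use the gadgets. If they exchange destinations in more than a few gadgets, the equilibrium condition forces almost all links to be full, which is expensive. So in a cheap equilibrium some gadget hosts many players who keep their destinations, and they solve the hard instance.

### 5.1 The gadget

We cannot control which players enter a gadget, so it has to work for any sufficiently varied set of players.

**Lemma 5.1** *Given an instance of Local Max-Cut on $[q]$ and an integer $Q\ge q$, one can construct, in time polynomial in $Q$ and the instance size, an acyclic network with cost functions in $\mathcal D$ and terminal pairs $(a_i,b_i)$, $i\in[Q]$, such that:*

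*(a) each pair is joined by an arc of constant cost $1$;*

*(b) if finitely many players are each assigned a terminal pair, and at least $q$ different pairs occur, then a locally optimal cut can be read off from any equilibrium of the resulting game.*

**Proof** Let $w_{\nu\nu'}$ be the weights, let $W$ be their sum, and put $P=W+2$. Take the groups $A_i=\{i\}\times[q]\times\{0,1\}$. For $i\ne i'$, join $(i,\nu,\beta)$ and $(i',\nu',\beta')$ by an edge. Its weight is $P$ if $\nu=\nu'$, it is $w_{\nu\nu'}$ if $\nu\ne\nu'$ and $\beta=\beta'$, and it is $0$ otherwise. Apply Lemma 4.1 and add *idle arcs* $(a_i,b_i)$ of constant cost $L+W+1$. Dividing all costs by $L+W+1$ gives (a). We prove (b) with the undivided costs.

In an equilibrium every player pays at most $L+W+1<L+P$. Hence every non-idle player is on a lane $(i,\nu,\beta)$, and we say that she places $\nu$ on side $\beta$. No two non-idle players have the same $i$ or the same $\nu$. Such a player pays $L$ plus the weight between $\nu$ and the other vertices placed on side $\beta$.

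Suppose that some $\nu$ is not placed. Then fewer than $q$ players are non-idle, so some occurring pair $i$ has only idle players. One of them could move to the lane $(i,\nu,0)$ and pay at most $L+W$, a contradiction. Thus every vertex is placed exactly once. Since no player gains by changing $\beta$, the cut is locally optimal. ∎

### 5.2 The network

**Parameters.** Since $r<\sigma(\mathcal D)$, there are weighted types that are feasible in Definition 2.2 and have ratio greater than $r$. The weights solve a system of linear inequalities with rational coefficients (we may first increase $r$ slightly to make it rational). We can therefore take them rational and absorb them into the cost functions. This gives types $p_k=(c_k,x_k,y_k)$, $k\in[K]$, whose average values satisfy
$$\bar G\le\bar H,\qquad \bar F>r\bar G.$$
Put $X=\prod_kx_k$, $F_{\max}=\max_kF(p_k)$ and $\Lambda=2KXF_{\max}+2$. Choose a rational $\eta>0$, and then a multiple $T$ of $KX$, such that
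$$r\big(T\bar G+2+(2\Lambda+1)c_0(1)\big)<(1-3X\eta)\,T\bar F.\tag{5.1}$$
By (A3) there is a positive integer $N$ with $c_0(N+1)\ge T^2\bar F/\eta$. Put $\theta=\eta/N$. All these numbers are independent of the instance.

Let $Q$ be the least power of two such that $R:=\lfloor Q/T\rfloor-1$ is positive and
$$Q\ge\frac q\theta,\qquad\frac{12T}{\theta R}+\frac6{\theta Q}\le\eta .\tag{5.2}$$
Then $Q=O(q)$.

Let $\mathbb F$ be the field of order $Q$, let $V=\mathbb F^{3T}$, and let $d(u)=(1,u,\dots,u^{3T-1})$. Any $3T$ distinct vectors $d(u)$ are linearly independent. Choose distinct elements $u_{\ell,j}\in\mathbb F$ for $\ell\in[T]$ and $0\le j\le R$. Write $e_\ell=d(u_{\ell,0})$, and $d_{\ell,j}=d(u_{\ell,j})$ for $j\in[R]$.

Let $\Psi_0$ be a multiset of $Q^8$ functions $\mathbb F^2\to\{0,1\}$ such that a random member takes independent uniform values at any four points. To obtain it, identify $\mathbb F^2$ with the field of order $Q^2$ and compose each polynomial of degree at most three with a fixed balanced map to $\{0,1\}$. Let $\Psi$ consist of the non-constant members of $\Psi_0$. Put $m=XR|\Psi|$. The game has $n=m|V|$ players.

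**Stations.** For each *level* $\ell\in\{0,\dots,T\}$ and each $v\in V$ there is a *station* $(\ell,v)$, which is a bundle of $m$ parallel arcs. These have cost function $\Lambda c_0$ if $\ell\in\{0,T\}$ and $c_0/T$ otherwise. Arcs of cost zero lead from $s$ to all stations of level $0$, and from all stations of level $T$ to $t$.

Levels $\ell-1$ and $\ell$ are joined by *layer* $\ell$. If $\ell=iK+k$ with $k\in[K]$, the layer belongs to *round* $i$ and has type $p_k$. A layer of type $(c,x,y)$ consists of the following parts.

**Links.** For each $(z,j,\psi)\in V\times[R]\times\Psi$ there is a *link*, which is a bundle of $X/x$ parallel arcs with cost function $c$. The point $z+\alpha d_{\ell,j}+\beta e_\ell$ is an *entry* of the link if $\psi(\alpha,\beta)=0$, and an *exit* if $\psi(\alpha,\beta)=1$. Arcs of cost zero lead from $(\ell-1,v)$ to the link for each entry $v$, and from the link to $(\ell,v)$ for each exit $v$. The layer has $n/x$ link arcs in total.

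**Cells.** These are present only if $y<x$. A *cell* is a line $z+\mathbb Fe_\ell$ in $V$. Each cell has a copy of the gadget of Lemma 5.1, with costs divided by $T$ and terminal pairs $(a_v,b_v)$ indexed by the points $v$ of the cell. An arc of constant cost $c(x)+1/T$ leads from $(\ell-1,v)$ to $a_v$. An arc of cost zero leads from $b_v$ to $(\ell,v)$.

The network is acyclic and has size $Q^{O(T)}$, so by (A4) the game can be written down in polynomial time.

An $s$–$t$ path visits stations $(0,v_0),\dots,(T,v_T)$. In each layer it either *rides* a link or *hops* through a gadget. A hop is *straight* if $v_\ell=v_{\ell-1}$. A ride always has $v_\ell\ne v_{\ell-1}$.

We need two geometric properties. The first says that paths which separate cannot meet again.

**Lemma 5.2** *Let two paths have station sequences $(v_\ell)$ and $(v'_\ell)$.*

*(a) If $v_0=v'_0$ and $v_T=v'_T$, then $v_\ell=v'_\ell$ for all $\ell$.*

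*(b) If the paths ride the same link in each of two layers $\ell_1<\ell_2$, then $v_\ell=v'_\ell$ for $\ell_1\le\ell<\ell_2$.*

**Proof** Let $W_\ell$ be spanned by $e_\ell$ and the vectors $d_{\ell,j}$ of the at most two links that the paths use in layer $\ell$. At most $3T$ vectors are involved, so the sum $W_1+\dots+W_T$ is direct. The differences $\delta_\ell=v_\ell-v'_\ell$ satisfy $\delta_\ell-\delta_{\ell-1}\in W_\ell$. In (a) we have $\delta_0=\delta_T=0$. In (b) we have $\delta_{\ell_1}\in W_{\ell_1}$ and $\delta_{\ell_2-1}\in W_{\ell_2}$. In both cases, for $\ell$ in the stated range,
$$\delta_\ell\in(W_1+\dots+W_\ell)\cap(W_{\ell+1}+\dots+W_T)=\{0\}.\qquad∎$$

The second says that non-straight hops in a $\theta$ fraction of the cells run parallel to almost all links.

**Lemma 5.3** *Suppose that in at least a $\theta$ fraction of the cells of layer $\ell$, an ordered pair of distinct points is marked. Then all but an $\eta$ fraction of the links of this layer have $v$ as an entry and $v'$ as an exit for some marked pair $(v,v')$.*

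**Proof** Let $B\subseteq V$ be the union of the marked cells, and let $\theta'\ge\theta$ be its density. Choose $z$ and $j$ uniformly at random, and let $Y$ be the fraction of $\alpha\in\mathbb F$ with $z+\alpha d_{\ell,j}\in B$.

Fix a non-trivial additive character $\chi$ of $\mathbb F$ and write $1_B(v)=\sum_{\xi\in V}\hat b_\xi\,\chi(\langle\xi,v\rangle)$. Then
$$Y=\sum_{\xi:\langle\xi,d_{\ell,j}\rangle=0}\hat b_\xi\,\chi(\langle\xi,z\rangle).$$
For $\xi\ne0$, the polynomial $\langle\xi,d(u)\rangle$ has fewer than $3T$ roots. By Parseval's identity, $\mathbb E\,Y=\theta'$ and
$$\operatorname{Var}Y=\sum_{\xi\ne0}|\hat b_\xi|^2\Pr_j[\langle\xi,d_{\ell,j}\rangle=0]\le\frac{3T\theta'}R.$$
Chebyshev's inequality gives $\Pr[Y<\theta'/2]\le12T/(\theta R)$.

Now fix $z,j$ with $Y\ge\theta'/2$. The plane $z+\mathbb Fd_{\ell,j}+\mathbb Fe_\ell$ contains $h\ge\theta Q/2$ marked cells, and their marked pairs are disjoint. For uniform $\psi\in\Psi_0$, the $h$ events "$v$ is an entry and $v'$ is an exit" are pairwise independent and have probability $1/4$. By Chebyshev's inequality, the probability that none occurs is at most $3/h\le6/(\theta Q)$. None occurs for constant $\psi$, so passing to $\Psi$ does not increase this probability. The claim follows from (5.2). ∎

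### 5.3 A cheap equilibrium exists

**Lemma 5.4** $\operatorname{best}(\Gamma)\le n\big(T\bar G+2+(2\Lambda+1)c_0(1)\big)$.

**Proof** *The profile.* For each $\psi\in\Psi$, fix one point where it is $0$ and one where it is $1$. Index the players by $(v,j,\psi,\kappa)\in V\times[R]\times\Psi\times[X]$. This player starts at station $(0,v)$. In a layer of round $i$ and type $(c,x,y)$, she rides if $(\kappa+i)\bmod x<y$ and hops straight otherwise. When she rides, she takes the unique link $(z,j,\psi)$ whose entry at the fixed zero of $\psi$ is her current point. She leaves by the exit at the fixed one of $\psi$.

For fixed $(j,\psi,\kappa)$, the station sequences of the $|V|$ players are translates of one another. These players therefore visit every station once. In a layer where they ride, they use every link $(z,j,\psi)$, $z\in V$, once. So each station has $m$ users and each link has $Xy/x$ users. We put one player on each station arc and $y$ players on each link arc.

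Inside each gadget, let the hopping players follow an equilibrium of the game in which each is assigned her own terminal pair. Such an equilibrium exists by [18].

*The cost.* Define the *nominal cost* of a player in a layer to be $c(y)$ if she rides and $c(x)$ if she hops. By Lemma 5.1(a), her true cost in the layer is at most her nominal cost plus $2/T$. Over any $KX$ consecutive layers her nominal costs add up to $KX\bar G$. Adding the station costs gives the claimed bound.

Let $H_\ell$ be the value $H$ of the type of layer $\ell$. Since $\bar G\le\bar H$, every interval $I$ of layers satisfies
$$\sum_{\ell\in I}(\text{nominal cost in layer }\ell)\le\sum_{\ell\in I}H_\ell+KXF_{\max}.\tag{5.3}$$

*Stability.* Suppose that a player changes her path. She saves nothing on station arcs, because she was alone on hers. We make three observations about a layer.

1. If she rode, she saves nothing there. She paid $c(y)$, and every way through the layer costs her at least $c(y)$.
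2. If she hopped and keeps both stations adjacent to the layer, she saves nothing there. No link joins a point to itself, so she must use the same gadget with the same terminals.
3. Unless she rides the same link as before, she now pays at least $H_\ell=c(y+1)$. The arcs of other links already have load $y$. A hop costs more than $c(x)$ and is possible only if $x\ge y+1$.

If she keeps her first and last stations, she keeps all stations by Lemma 5.2(a), and she saves nothing by 1 and 2.

Otherwise she shares an arc on level $0$ or $T$, which costs her an extra $\Lambda$. Let $\ell_1\le\ell_2$ be the first and last layers in which she keeps her link. By Lemma 5.2(b) and observations 1 and 2, she saves nothing in layers $\ell_1,\dots,\ell_2$. The remaining layers form at most two intervals. (If she keeps no link, all layers form one interval.) By observation 3 and (5.3), she saves at most $2KXF_{\max}+2=\Lambda$ in these layers. So the deviation is not profitable. ∎

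### 5.4 Cheap equilibria solve the instance

Call a cell *solved* in a profile if all hops through it are straight and they use at least $q$ different terminal pairs.

**Lemma 5.5** *Every equilibrium $g$ with $C(g)<(1-3X\eta)\,nT\bar F$ has a solved cell.*

**Proof** Suppose that no cell is solved. A player on a station arc of load greater than $N$ pays at least $c_0(N+1)/T\ge T\bar F/\eta$. Since $C(g)\le nT\bar F$, each level has at most $\eta n$ such players.

Fix a layer $\ell$ of type $(c,x,y)$. We show that its link arcs contribute at least $(1-3X\eta)\,nc(x)$ to $C(g)$. Summing over the layers then gives a contradiction.

**Case 1** *At least a $\theta$ fraction of the cells contain a hop that is not straight.* In each of them, mark the endpoints $(v,v')$ of one such hop. The hopping player pays more than $c(x)$ in this layer. Hence all arcs of every link with entry $v$ and exit $v'$ have load at least $x$, as otherwise she would switch. By Lemma 5.3, at least $(1-\eta)n/x$ link arcs have load at least $x$. They contribute at least $(1-\eta)nc(x)$.

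**Case 2** *Fewer cells contain such a hop, or the layer has no cells.* In a cell with only straight hops, hops start at fewer than $q$ of its $Q$ points. So hops start at no more than a fraction $\theta+q/Q\le2\theta$ of the stations of level $\ell-1$. The number of hopping players is thus at most
$$\eta n+2\theta|V|\,mN=3\eta n.$$
Let $\gamma=xc(x)-(x-1)c(x-1)$, so that $0\le\gamma\le Xc(x)$. By weak convexity, $jc(j)\ge xc(x)+\gamma(j-x)$ for every integer $j\ge0$. The $n/x$ link arcs have total load at least $(1-3\eta)n$. They therefore contribute at least $nc(x)-3\eta n\gamma\ge(1-3X\eta)nc(x)$. ∎

**Proof (Theorem 5.1)** Let $g$ be an equilibrium with $C(g)\le r\cdot\operatorname{best}(\Gamma)$. By Lemma 5.4 and (5.1), Lemma 5.5 applies, and we find a solved cell by inspection. No player in its gadget can improve by changing her path between her terminals. Lemma 5.1(b) then gives a locally optimal cut. ∎

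**Remark 5.1** The same network shows, without any complexity assumption, that Theorem 3.1 is tight for admissible classes. Let every player ride in every layer, with load $x$ on all link arcs and load one on all station arcs. The potential of an arc is convex in its load, and each hop adds at least $c(x)$ to $\Phi$. So this profile minimizes the potential on each level and in each layer. Its social cost is at least $nT\bar F>r\cdot\operatorname{best}(\Gamma)$.

## 6 NP-hardness and approximate equilibria

For types with $y=x-1$, a simpler network gives a stronger conclusion.

**Theorem 6.1** *Let $\mathcal D$ be admissible and $1\le r<\tau(\mathcal D)$. There is a constant $\varepsilon>0$ such that, given a number $B$ and a symmetric game on an acyclic network with cost functions in $\mathcal D$, it is NP-hard to distinguish the following cases:*

*(i) some equilibrium has social cost at most $B$;*

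*(ii) every $\varepsilon$-equilibrium has social cost greater than $rB$.*

**Proof** Fix a type $(c,x,x-1)$ with $F>rG$. Then $c(x-1)<c(x)$, and weak convexity gives $c(x)<c(x+1)$. Choose a rational $\delta>0$ with $(1-\delta)F>r(G+2\delta F+\delta)$.

Take a grouped graph from Proposition 2.2, and apply Lemma 4.1 with $P=1$ and all edge weights equal to $1$. By Lemma 4.1(c), there is a rational constant $\theta>0$, independent of the graph, with
$$\theta(L+D+1)\le\min\{\delta,\ \delta(c(x+1)-c(x)),\ c(x)-c(x-1)\}.\tag{6.1}$$
Multiply all costs in the lane network by $\theta$. For each $i\in[J]$, add nodes $u_i,w_i$ and the following arcs:

- *outer arcs* $(s,u_i)$ and $(b_i,t)$ with cost function $\delta c$;
- a *main arc* $(u_i,w_i)$ with cost function $c$;
- an arc $(u_i,a_i)$ of constant cost $c(x)$;
- arcs $(w_i,b_j)$ of cost $0$ for $j\ne i$, and an arc $(w_i,b_i)$ of cost $\theta(L+\frac12)$.

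There are $n=xJ$ players, and $B=n(G+2\delta F+\delta)$. A player *rides* if she uses a main arc and *hops* otherwise. Her *inner cost* is what she pays between her two outer arcs.

*Suppose that an independent set meets every group.* Choose one of its vertices $\lambda_i$ in each $A_i$. Send $x-1$ players along $s,u_i,w_i,b_i,t$ and one player along the lane of $\lambda_i$. A rider has inner cost $c(x-1)+\theta(L+\frac12)$, and a hopper has inner cost $c(x)+\theta L$. The social cost is at most $B$.

After any deviation, a former rider has inner cost at least $c(x-1)$ and a former hopper at least $c(x)$. Changing an outer arc costs an extra $\delta(c(x+1)-c(x))$, so by (6.1) it does not pay. Now keep both outer arcs fixed. A rider who hops has inner cost at least $c(x)$, which is no better by (6.1). A hopper who rides has inner cost $c(x)+\theta(L+\frac12)$, and she has no cheaper hop by Lemma 4.1. Thus (i) holds.

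*Suppose that every independent set meets at most $\delta J$ groups.* In any profile, each player can find outer arcs $(s,u_i)$ and $(b_j,t)$ that each have at most $x-1$ other users. By riding between them she pays at most $U=(1+2\delta)c(x)+\delta$. Fix $\varepsilon<\theta/(2U)$. In an $\varepsilon$-equilibrium, no player can then save $\theta/2$ or more. Consider such a profile.

We first show that exactly $x$ players visit each $u_i$. Otherwise some $u_i$ has at least $x+1$ visitors and some $u_k$ has at most $x-1$. A visitor of $u_i$ has inner cost at least $c(x)$, because either one of them hops or all of them ride. She can ride through $u_k$ and $w_k$ to her present last arc. By (6.1) she saves at least
$$\delta(c(x+1)-c(x))-\theta(L+\tfrac12)\ge\theta/2,$$
a contradiction.

Now consider a player who hops from $u_i$ to $b_j$. The main arc at $u_i$ has at most $x-1$ users. If $j\ne i$, riding saves her at least $\theta$, by Lemma 4.1(b). If $j=i$ and she pays at least $\theta(L+1)$ in the lane network, riding saves her at least $\theta/2$.

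So every hopper is on a lane and is alone on all its toll arcs. The lanes in use therefore belong to distinct groups and form an independent set. Hence there are at most $\delta J$ hoppers, and at least $(1-\delta)J$ main arcs have load $x$. The social cost is at least $(1-\delta)nF>rB$, which is (ii). ∎

**Corollary 6.1** *For every $\eta\in(0,1/6)$, it is NP-hard to distinguish symmetric network games with affine costs and price of stability at most $1+\eta$ from those with price of stability at least $4/3-\eta$.*

**Proof** Use the construction with $c(j)=j$ and $x=2$, so that $F=2$ and $G=3/2$. A main arc of load $j$ contributes $j^2\ge2j-1$, and a hopper pays at least $2$. Every profile thus costs at least $2n-J=nG$.

Conversely, take the profile from the first part of the proof with arbitrary $\lambda_i\in A_i$. A hopper pays at most $\theta(L+D)$ in the lane network, so this profile costs at most $B$ by (6.1). The optimum therefore lies in $[nG,B]$. The price of stability is $1+O(\delta)$ in the first case and at least $4/3-O(\delta)$ in the second. ∎

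## 7 Applications

Let $\mathcal P_d$ be the class of polynomials of degree at most $d$ with non-negative rational coefficients. It is admissible for $d\ge1$.

**Theorem 7.1**

*(a) $\tau(\mathcal P_1)=\sigma(\mathcal P_1)=\rho(\mathcal P_1)=4/3$.*

*(b) $\sigma(\mathcal P_2)=1843/1135$.*

*(c) $\sigma(\mathcal P_d)<\rho(\mathcal P_d)$ for all $d\ge2$, and $\tau(\mathcal P_d)/\rho(\mathcal P_d)\to1$ as $d\to\infty$.*

**Proof** Since $F,G,H$ are linear in $c$, it suffices to consider monomials $c(j)=j^k$ with $k\le d$. With $z=y/x$, put
$$\gamma=G/F=1-z+z^{k+1},\qquad h=H/F=\Big(\frac{y+1}x\Big)^k\le2^d.$$
Over $k\le d$ and $z\in[0,1]$, the minimum of $\gamma$ is $\gamma^*=1/\rho(\mathcal P_d)$. It is attained only at $k=d$ and $z^*=(d+1)^{-1/d}$.

(a) Here $\gamma^*=3/4$, and it is attained at $(x,y)=(2,1)$. Apply (2.1).

(b) For $c(j)=j^2$, the pairs $(x,y)=(5,3)$ and $(7,4)$ have $(F,G,H)=(25,\frac{77}5,16)$ and $(49,\frac{211}7,25)$. With weights $60$ and $7$, the totals are $(1843,1135,1135)$. This proves the lower bound.

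For the upper bound we show that every type satisfies
$$1855\,\gamma-12\,h\ge1135.\tag{7.1}$$
Multiplying by $w_kF(p_k)$ and summing over a feasible list then gives $1135\sum w_kF(p_k)\le1843\sum w_kG(p_k)$.

If the monomial has degree at most one, or if $y=x$, then $\gamma\ge3/4$ and $h\le4$, and (7.1) holds. So let the degree be two and $y<x$, which gives $h\le1$.

- If $h\le1/2$, use $\gamma\ge1-2/(3\sqrt3)>1141/1855$.
- If $z\le1/2$ or $z\ge5/8$, use $\gamma\ge317/512>1147/1855$.
- Otherwise $1/2<y/x<5/8$ and $(y+1)/x>1/\sqrt2$, which forces $x\le12$. The only such pairs are $(5,3)$ and $(7,4)$, where (7.1) is an equality.

(c) For $d\ge2$ we have $1<(d+1)^{1/d}<2$, so $z^*$ is irrational. Along any sequence of types with $\gamma\to\gamma^*$, the degree is eventually $d$, $z\to z^*$ and $x\to\infty$. Therefore $h\to(z^*)^d<\gamma^*$. It follows that there is $\kappa\in(0,1)$ such that every type has $\gamma\ge\gamma^*+\kappa$ or $h\le\gamma-\kappa$.

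With $\mu=\kappa/2^{d+1}$, both alternatives give $\gamma+\mu(\gamma-h)\ge\gamma^*+\mu\kappa$. Summing as in (b) yields $\sigma(\mathcal P_d)\le1/(\gamma^*+\mu\kappa)<\rho(\mathcal P_d)$.

Finally, let $x=\lfloor1/(1-z^*)\rfloor$, which tends to infinity with $d$. Then $1-1/x\le z^*$ and $1/x\le(1+1/x)(1-z^*)$. So the type $(j^d,x,x-1)$ has $\gamma\le(1+1/x)\gamma^*$. ∎

For quartic costs, the type $(j^4,3,2)$ gives $\tau(\mathcal P_4)\ge243/113>2.1504$, while $\rho(\mathcal P_4)<2.1506$. In this case NP-hardness alone locates the threshold to within $0.0002$.

**Example 7.1** For $u\ge1$, let $\mathcal D$ consist of the functions $c(j)=aj+b$ in $\mathcal P_1$ with $b\ge ua$. Large loads show that $\rho(\mathcal D)=4/3$. A type has $G-H=a(x-y)^2/x-a$ and $F-G\le a(x-y)$. For a feasible list, the Cauchy–Schwarz and AM–GM inequalities give
$$\sum w(F-G)\le\Big(\sum wa\frac{(x-y)^2}{x}\sum wax\Big)^{1/2}\le\Big(\sum wa\sum wax\Big)^{1/2}\le\frac{\sum wa(x+u)}{2\sqrt u}\le\frac{\sum wF}{2\sqrt u}.$$
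Hence $\sigma(\mathcal D)\le\big(1-\frac1{2\sqrt u}\big)^{-1}$. For large $u$, the potential minimizer is almost a best equilibrium.

## 8 Concluding remarks

For admissible cost classes, the selection ratio is both the guarantee of potential minimization against the best equilibrium and the point below which equilibrium selection in symmetric networks becomes PLS-hard.

For $\tau(\mathcal D)\le r<\sigma(\mathcal D)$ we have proved hardness only for *finding an exact equilibrium*. The gadgets of Sect. 5 always have equilibria, so that reduction says nothing about estimating $\operatorname{best}(\Gamma)$, or about approximate equilibria. We do not know whether these relaxed problems have a smaller threshold. For quadratic costs the open range is from $8/5$ to $1843/1135\approx1.6238$.

Our networks are also far from series-parallel. It would be interesting to determine the threshold for series-parallel networks and for matroid games, where Theorem 3.1 applies but our lower bounds do not.
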